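# Horizon-Free Second-Order Guarantees for Return Distribution Matching with Unknown Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Return distribution matching (RDM) asks an imitator to reproduce the whole law of a history-dependent expert's return, in Wasserstein distance. When the reward is unknown, the existing guarantee needs known tabular dynamics, an optimization oracle, and $\tilde O(SAH/\epsilon^2)$ demonstrations for returns in $[0,1]$. We settle both the demonstration complexity and the polynomial-time approximability of this problem.

Our model-based algorithm, MB-RDM, handles unknown rewards and unknown dynamics under general function approximation. Its bounds for demonstrations and for reward-free interaction are horizon-free and scale with the variance of the expert's return alone. In tabular MDPs it needs $O(SA/\epsilon^2)$ demonstrations, which is optimal up to a constant. Unless $\mathsf{PSPACE}=\mathsf{MA}$, no algorithm runs in time $\mathrm{poly}(S,A,H,1/\epsilon)$. For every fixed $\epsilon$, however, a variant of behavioral cloning that remembers $O(\epsilon^{-2})$ random past steps runs in polynomial time.

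## 1 Introduction

Imitation learning (IL) usually counts a policy as successful if its expected return is close to the expert's. This criterion ignores risk: a careful driver and a reckless one can have the same average travel time.

Lazzati and Metelli (2025) therefore proposed matching the expert's return *distribution*. They showed that Markov policies are inadequate for this task, and gave efficient tabular algorithms for a known reward. For an unknown reward, the usual situation in IL, they obtained a sample bound that assumes known dynamics and an oracle over all history-dependent policies. This leaves open the optimal rate, unknown dynamics, function approximation, and the existence of an efficient algorithm. We ask:

> *When the reward is unknown, how much more does it cost to imitate the distribution of the return than its mean?*

We build on the idea behind MB-AIL (Li, Zhou and Zhang, 2025), which replaces the policy class by a reward class and a model class. Demonstrations pay for the first class. Reward-free interaction pays for the second, through a second-order analysis of optimistic maximum likelihood. Those authors consider only expected returns, but their split suits RDM, where the policy class is far too large to estimate. Our contributions are as follows.

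- We give MB-RDM and prove horizon-free, second-order bounds for it. Matching distributions also controls the learner's variance, so both bounds involve only the *expert's* variance.
- We show that the minimax number of demonstrations in tabular MDPs is $\Theta(SA/\epsilon^2)$. This removes a factor $H$ and all logarithms from the previous bound. For general reward classes, our demonstration bound is optimal up to logarithms.
- We show that RDM with unknown rewards has a polynomial-time approximation scheme, but no fully polynomial one unless $\mathsf{PSPACE}=\mathsf{MA}$.

**Notation.** We write $\mathbb H^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$ for the squared Hellinger distance and $W_1$ for the 1-Wasserstein distance. We set $[n]=\{1,\dots,n\}$ and $\log_+=\max\{\log,0\}$. The notation $\tilde O$ hides logarithmic factors.

## 2 Related Works

**Theory of Imitation Learning.** Rajaraman et al. (2020) and Foster, Block and Misra (2024) analyze behavioral cloning. Xu et al. (2024) and Li et al. (2025) analyze adversarial imitation with general function approximation. Recent work studies regularized objectives (Zhou et al., 2026) and value-based imitation (Viano et al., 2026). These guarantees concern expected returns or assume a small class containing the expert.

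**Risk-Sensitive Imitation Learning.** Santara et al. (2018) and Lacotte et al. (2019) add a conditional value-at-risk (CVaR) criterion at a single level. The closest work is Lazzati and Metelli (2025), whose bounds are the best we know for RDM. Table 1 compares them with ours.

**Technical Antecedents.** Optimistic maximum likelihood is from Liu et al. (2023), and its horizon-free analysis is from Wang et al. (2024). Lemmas A.4–A.6 are versions of their arguments and of the Hellinger chain rule (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). Lemma A.1 bounds a functional studied by Bobkov and Ledoux (2019). Lemma A.3 separates the direction from the test function, as Boedihardjo (2024) does for max-sliced Wasserstein distances.

Our hardness proof enforces a computation through low-order marginals, as in Ullman and Vadhan (2011), and then uses the small-prover argument of Babai, Fortnow and Lund (1991). Our approximation scheme uses the Markov reduction of Derman and Strauch (1966). Its conditioning on random coordinates is inspired by Raghavendra and Tan (2012).

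**Table 1: Summary of results.** Returns lie in $[0,1]$, the confidence level is constant, and $1/\epsilon$ terms are omitted. Tabular rows allow step-dependent dynamics. Starred rows are from Lazzati and Metelli (2025), rescaled by $\epsilon\leftarrow H\epsilon$. Here $\sigma_{\max}^2$ is the largest return variance over policies.

| Setting | Result | Unknown | Demonstrations | Interactions |
|---|---|---|---|---|
| Tabular | RS-KT* | – | $O(\epsilon^{-2})$ | 0 |
| | RS-BC* | dynamics | $\tilde O(SAH^3\epsilon^{-3})$ | 0 |
| | Oracle method* | reward | $\tilde O(SAH\epsilon^{-2})$ | 0 |
| | **Theorem 5.3** | reward | $O(SA\epsilon^{-2})$ | 0 |
| | **Theorem 5.3** | both | $O(SA\epsilon^{-2})$ | $\tilde O(S^2AH\epsilon^{-2})$ |
| | **Proposition 5.5** | both | $\tilde O(S^2AH\epsilon^{-2})$ | 0 |
| | **Theorem 5.6** | reward | $\Omega(SA\epsilon^{-2})$ | any |
| General | MB-AIL (means only) | both | $\tilde O(\sigma_E^2\epsilon^{-2}\log\mathcal N_{\mathcal R})$ | $\tilde O(\epsilon^{-2}(1+\sigma_{\max}^2(d_E\log\mathcal N_{\mathcal P}+\log\mathcal N_{\mathcal R})))$ |
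| | **Corollary 5.2** | both | $\tilde O(\sigma_E^2\epsilon^{-2}\log\mathcal N_{\mathcal R})$ | $\tilde O(\sigma_E^2\epsilon^{-2}d_E\log\mathcal N_{\mathcal P})$ |
| | **Theorem 5.6** | reward | $\Omega(\sigma_E^2\epsilon^{-2}\log\mathcal N_{\mathcal R})$ | any |

## 3 Preliminaries

**Episodic MDPs.** The state and action spaces have finite but arbitrary sizes $S$ and $A$. The horizon is $H$, the initial distribution is known, and the transition kernel is $P^\star$. We write $z_h=(s_h,a_h)$ and $\tau=(z_1,\dots,z_H)$. All proofs also cover step-dependent kernels, on reading $z_h$ as $(h,s_h,a_h)$.

Policies may be randomized and may depend on the whole history. In particular, a mixture of policies is a policy. Let $Q^\pi_P$ be the law of $\tau$ under policy $\pi$ and kernel $P$. The expert $\pi^E$ is arbitrary, and $Q^E=Q^{\pi^E}_{P^\star}$.

**Return Distribution Matching.** A reward $r$ in a known class $\mathcal R$ has return $G_r(\tau)=\sum_hr_h(z_h)$. Define

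$$\mathsf W(Q,Q')=\sup_{r\in\mathcal R}W_1\big(\mathrm{Law}_Q(G_r),\mathrm{Law}_{Q'}(G_r)\big),\qquad \mathrm{Gap}(\pi)=\mathsf W(Q^\pi_{P^\star},Q^E).$$

The function $\mathsf W$ is a pseudometric and is convex in each argument. A gap of $\epsilon$ controls the mean within $\epsilon$ and the level-$\alpha$ CVaR within $\epsilon/\alpha$, for all rewards and levels at once.

The learner receives $N$ independent expert trajectories, with empirical law $\hat Q^E$. It may run $K$ episodes of its own, and it never observes rewards. We set $\sigma_E^2=\sup_{r\in\mathcal R}\mathrm{Var}_{Q^E}(G_r)$. The *tabular class* $\mathcal R_{\rm tab}$ consists of all rewards with $r_h(s,a)\in[0,1/H]$.

**General Function Approximation.** Let $\mathcal P$ be a known closed class of kernels, and put $g_P(z)=\mathbb H^2(P(\cdot|z),P^\star(\cdot|z))$.

**Definition 3.1** ($\ell_1$ eluder dimension, after Russo and Van Roy, 2013). Call $z_1,\dots,z_n$ *$\alpha$-independent* if for each $t$ some $P\in\mathcal P$ satisfies $\sum_{i<t}g_P(z_i)\le\alpha<g_P(z_t)$. Let $d_E\ge1$ bound the length of such sequences for all $\alpha\in[1/(KH),1]$.

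**Definition 3.2** (Covering and bracketing numbers). Let $\mathcal N_{\mathcal R}$ be the least number of $[0,1]$-valued functions needed to approximate every $G_r$ within $1/N$ in sup norm. Put $\gamma=1/((N+K)H)$. Let $\mathcal N_{\mathcal P}$ be the least size of a set of functions $u$ such that every $P\in\mathcal P$ has some $u\ge P$ with $\sum_{s'}(u-P)(s'|z)\le\gamma^2$ for all $z$.

For finite classes, these numbers are at most $|\mathcal R|$ and $|\mathcal P|$.

**Assumption 3.3.** We have $P^\star\in\mathcal P$, and $G_r(\tau)\in[0,1]$ for all $r\in\mathcal R$ and all $\tau$.

## 4 Model-Based Return Distribution Matching

**Algorithm 1 (MB-RDM).** For $k=1,\dots,K$:

1. Let $\mathcal L_k(P)=\sum\log P(s'|z)$, summed over the transitions of episodes $1,\dots,k-1$.
2. Form the version space $\mathcal P^k=\{P\in\mathcal P:\mathcal L_k(P)\ge\max_{P'\in\mathcal P}\mathcal L_k(P')-\beta\}$.
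3. Choose $(\pi^k,P^k)\in\arg\min_{\pi,\,P\in\mathcal P^k}\mathsf W(Q^\pi_P,\hat Q^E)$.
4. Run $\pi^k$ for one episode.

Output the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$.

**Procedure A. Adversarial Rewards and Utilities.** By Kantorovich duality, the objective in Step 3 is

$$\sup_{r\in\mathcal R}\ \sup_{f\ 1\text{-Lipschitz}}\ \mathbb E_{\hat Q^E}f(G_r)-\mathbb E_{Q^\pi_P}f(G_r).$$

The adversary thus chooses a utility function as well as a reward. The demonstrations enter the analysis only through $\epsilon_N:=\mathsf W(\hat Q^E,Q^E)$.

**Procedure B. Model and Policy Learning.** Step 3 is optimistic: it selects the plausible model in which the expert is easiest to imitate. As long as $P^\star\in\mathcal P^k$, the pair $(\pi^E,P^\star)$ is a candidate, so the minimum is at most $\epsilon_N$. Section 6 addresses computation.

## 5 Theoretical Analysis

### 5.1 Upper Bounds for MB-RDM

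**Theorem 5.1.** Let $\beta=2\log(\mathcal N_{\mathcal P}/\delta)+4$. Under Assumption 3.3, with probability at least $1-3\delta$,

$$\mathrm{Gap}(\bar\pi)\le\tilde O\left(\sigma_E\sqrt{\frac{\log(\mathcal N_{\mathcal R}/\delta)}N}+\frac{\log(\mathcal N_{\mathcal R}/\delta)}N+\sigma_E\sqrt{\frac{d_E\log(\mathcal N_{\mathcal P}/\delta)}K}+\frac{d_E\log(\mathcal N_{\mathcal P}/\delta)}K\right).$$

The hidden factors are polylogarithmic in $N$, $K$ and $H$.

**Corollary 5.2.** For a gap of at most $\epsilon$, it suffices that

$$N=\tilde O\Big(\Big(\frac{\sigma_E^2}{\epsilon^2}+\frac1\epsilon\Big)\log\frac{\mathcal N_{\mathcal R}}\delta\Big),\qquad K=\tilde O\Big(\Big(\frac{\sigma_E^2}{\epsilon^2}+\frac1\epsilon\Big)d_E\log\frac{\mathcal N_{\mathcal P}}\delta\Big).$$

The class $\mathcal R_{\rm tab}$ has $SAH$ parameters, so covering it would cost a factor $H$. A Gaussian comparison avoids this cost.

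**Theorem 5.3.** Let $\mathcal R=\mathcal R_{\rm tab}$, let $\mathcal P$ contain all kernels, and keep a separate version space for each row $P(\cdot|z)$. Then $\mathrm{Gap}(\bar\pi)\le\epsilon$ with probability at least $1-3\delta$, using

$$N=O\Big(\frac{SA+\log(1/\delta)}{\epsilon^2}\Big),\qquad K=\tilde O\Big(S^2A\Big(\frac{\sigma_E^2}{\epsilon^2}+\frac1\epsilon\Big)\Big).$$

For step-dependent kernels, $K$ gains a factor $H$ and $N$ is unchanged. For a known kernel, no interaction is needed.

**Remark 5.4** (Expert variance). The interaction bound of MB-AIL contains the largest variance over the policy class and an additional $\epsilon^{-2}$. Neither appears here, because a law within $W_1$-distance $\epsilon$ of the expert's has variance at most $\sigma_E^2+2\epsilon$. Since $W_1$ dominates the difference of means, the improvement also applies to ordinary adversarial imitation. The price is history-dependent policies and a harder planning step.

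Interaction can also be replaced by more demonstrations, using pessimism in the style of Uehara and Sun (2022).

**Proposition 5.5.** Let $K=0$. Build the version space $\hat{\mathcal P}$ from the expert's transitions, with $\beta$ as in Theorem 5.1. Let $\hat\pi$ minimize $\max_{P\in\hat{\mathcal P}}\mathsf W(Q^\pi_P,\hat Q^E)$. With probability at least $1-\delta$,

$$\mathrm{Gap}(\hat\pi)\le2\epsilon_N+\tilde O\big(\sigma_E\sqrt{\beta/N}+\beta/N\big).$$

In step-dependent tabular MDPs, $N=\tilde O(S^2AH/\epsilon^2)$ therefore suffices. The $\epsilon^{-3}$ rate of RS-BC is thus not optimal, even for an unknown reward.

### 5.2 Minimax Lower Bounds

**Hard instances.** Both families are indexed by $\theta\in\{\pm1\}^n$ and a bias $\kappa$. Both have $\sigma_E^2\le\sigma^2$, for a given $\sigma\in(0,1]$.

*Family I (unknown reward).* Let $A\ge3$, $m=\lfloor(A-1)/2\rfloor$, $n=Sm$ and $p=\sigma^2$. The initial state is uniform and never changes. In state $s$, the expert draws action $(j,\pm)$, $j\in[m]$, with probability $p(1\pm\kappa\theta_{s,j})/(2m)$. Otherwise it draws a default action. It repeats the drawn action for all $H$ steps. The rewards are $r_h=\mathbf 1_B/H$, where $B$ ranges over subsets of the $2n$ pairs $(s,(j,\pm))$. Thus $\mathcal R\subset\mathcal R_{\rm tab}$ and $|\mathcal R|=4^n$.

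*Family II (unknown dynamics).* Let $H=2$, $p=\sigma^2/2$ and $\kappa\le1/2$. The initial state $s$ is uniform on $[n]$. Action $a\in\{\pm1\}$ leads to a good state with probability $p(1+\kappa\theta_sa)$, and otherwise to a bad state. The return is the indicator of the good state, and the expert plays $\theta_s$. Thus $|\mathcal P|=2^n$.

**Theorem 5.6.** Let $\epsilon<\sigma^2/32$. Suppose a learner attains gap at most $\epsilon$ with probability at least $0.95$ on every instance of a family.

(a) For Family I, $N\ge n\sigma^2/(2048\epsilon^2)$, whatever the value of $K$.

(b) For Family II, if $N\le n/2$ then $K\ge n\sigma^2/(8192\epsilon^2)$.

**Remark 5.7.** Part (a) matches Corollary 5.2 up to logarithms. With $\sigma=1$, it matches Theorem 5.3 up to a constant. Its proof uses only means, so in tabular MDPs, matching every return distribution takes the same order of demonstrations as matching every expected return. Part (b) shows that the rate $\sigma_E^2/\epsilon^2$ for $K$ is necessary when demonstrations are scarce. We do not show that the product $d_E\log\mathcal N_{\mathcal P}$ is necessary.

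## 6 Computational Results

Throughout this section, $\mathcal R=\mathcal R_{\rm tab}$. Let $M_H$ be the MDP with states and actions in $\{0,1\}$ in which every state is a fresh uniform bit.

### 6.1 The Oracle Cannot Be Made Efficient

A *circuit policy* is a Boolean circuit that maps a random seed and the current history to an action.

**Theorem 6.1.** Assume $\mathsf{PSPACE}\ne\mathsf{MA}$. For every polynomial $q$, there are a horizon $H$ and a deterministic expert in $M_H$ such that every circuit policy of size at most $q(H)$ has gap greater than $1/(21H^2)$.

Hence no learner is polynomial in $S,A,H,1/\epsilon$ for both training and execution, even with known dynamics. By contrast, a Markov policy always suffices to match every expected return.

### 6.2 A Polynomial-Time Approximation Scheme

**Algorithm 2 (Pinned cloning).** Let $\lambda=\lceil36/\epsilon^2\rceil$.

1. At the start of an episode, put each step in a set $T$ independently with probability $\rho=\min\{1,\lambda/H\}$. If $|T|>2\lambda$, act uniformly throughout the episode.
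2. At step $h$, find the demonstrations that agree with the current episode on $s_h$ and on $z_t$ for all $t\in T$ with $t<h$.
3. Copy the step-$h$ action of a uniformly chosen such demonstration. If there is none, act uniformly.

**Theorem 6.2.** Let $\epsilon,\delta\in(0,1)$ and $N\ge9H^2(SA)^{2\lambda+1}/(\epsilon\delta)^2$. With probability at least $1-\delta$, Algorithm 2 has gap at most $\epsilon$.

The algorithm needs no model, no interaction and no oracle. It is polynomial for each fixed $\epsilon$, although it is not sample-optimal.

Say that a policy has *$b$ bits of memory* if, given its seed, its actions after any step $h$ depend on the first $h$ steps only through a $b$-bit string. Algorithm 2 has $O(\epsilon^{-2}\log(SA))$ bits. This dependence on $\epsilon$ is optimal.

**Proposition 6.3.** For even $H$, there is an expert in $M_H$ against which every policy with at most $H/16-1$ bits of memory has gap at least $1/(8\sqrt H)$. Hence accuracy $\epsilon$ can require $\Omega(\epsilon^{-2})$ bits.

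## 7 Conclusion

Separating the reward class from the model class yields horizon-free, second-order guarantees for imitating whole return distributions. With an unknown tabular reward, the task needs $\Theta(SA/\epsilon^2)$ demonstrations, the same as matching means. Its extra cost lies in memory and computation. The exact interaction complexity remains open, as does the existence of a sample-optimal approximation scheme.

## A Proof of the Upper Bounds

### A.1 A Second-Order Wasserstein Inequality

Put $\ell(\Delta)=2+\sqrt{\log_+(1/\Delta)}$.

**Lemma A.1.** Let $\eta,\eta'$ be laws on $[0,1]$ with $\mathrm{Var}(\eta)\le\sigma^2$, and let $\Delta>0$. Suppose that $|\eta'(J)-\eta(J)|\le\sqrt{\Delta\,\eta(J)}+\Delta$ for every interval $J$ of the form $[0,x]$ or $(x,1]$. Then

$$W_1(\eta,\eta')\le\ell(\Delta)\,\sigma\sqrt\Delta+3\Delta.$$

The hypothesis holds whenever $8\mathbb H^2(\eta,\eta')\le\Delta$.

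*Proof.* Let $\mu$ be the mean of $\eta$. Set $J_x=[0,x]$ for $x<\mu$ and $J_x=(x,1]$ otherwise, and let $p(x)=\eta(J_x)$. Then

$$W_1(\eta,\eta')=\int_0^1|\eta'(J_x)-p(x)|\,dx\le\Delta+\sqrt\Delta\int_0^1\sqrt{p(x)}\,dx.$$

Let $t=\sigma+\sqrt\Delta$. The region $|x-\mu|\le t$ contributes at most $2t$ to the last integral. For the rest, use Cauchy–Schwarz and the identity $\mathrm{Var}(\eta)=2\int_0^1|x-\mu|p(x)\,dx$. The contribution is at most

$$\Big(\frac{\sigma^2}2\Big)^{1/2}\Big(\int_{t<|x-\mu|\le1}\frac{dx}{|x-\mu|}\Big)^{1/2}\le\sigma\sqrt{\log_+(1/\Delta)}.$$

This proves the inequality. For the last claim, every event satisfies $|\sqrt{\eta'(J)}-\sqrt{\eta(J)}|\le\sqrt2\,\mathbb H$. Hence $|\eta'(J)-\eta(J)|\le\sqrt{8\mathbb H^2\eta(J)}+2\mathbb H^2$. ∎

### A.2 Upper Bound for the Demonstration Error

**Lemma A.2.** Let $\Delta=2\log(4N\mathcal N_{\mathcal R}/\delta)/N$. With probability at least $1-\delta$,

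$$\epsilon_N\le4/N+\ell(\Delta)(\sigma_E+2/N)\sqrt\Delta+3\Delta.$$

*Proof.* Round the functions in the cover down to multiples of $1/N$. Every $G_r$ is within $2/N$ of a rounded function $G$, whose standard deviation under $Q^E$ is then at most $\sigma_E+2/N$.

There are at most $2N\mathcal N_{\mathcal R}$ nontrivial events of the form $\{G\le x\}$ or $\{G>x\}$. By Bernstein's inequality and a union bound, all of them satisfy the hypothesis of Lemma A.1 for the true and empirical laws of $G$. Apply that lemma. Passing from $G$ back to $G_r$ costs at most $2/N$ for each of the two laws. ∎

**Lemma A.3.** For $\mathcal R=\mathcal R_{\rm tab}$, with probability at least $1-\delta$,

$$\epsilon_N\le\frac{\sqrt{2SA}+38+\sqrt{\log(1/\delta)/2}}{\sqrt N}.$$

*Proof.* Let $\mathcal F$ be the set of 1-Lipschitz functions on $[0,1]$ that vanish at $0$. Kantorovich duality and Gaussian symmetrization give

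$$\mathbb E\epsilon_N\le\frac{\sqrt{2\pi}}N\,\mathbb E\sup_{r,\,f\in\mathcal F}X_{r,f},\qquad X_{r,f}=\sum_{i=1}^N\xi_if(G_r(\tau^i)),$$

where the $\xi_i$ are independent standard Gaussians. Condition on the demonstrations $\tau^i$.

*Step 1: a Gaussian process that dominates the sup norm.* For $l\ge1$, give $f$ the label $c_l(f)=(\lfloor2^lf(j2^{-l})\rfloor)_{j=0}^{2^l}$. The first entry is $0$ and consecutive entries differ by at most one, so there are at most $3^{2^l}$ labels. Equal labels imply $\|f-f'\|_\infty\le2^{1-l}$.

Take further independent standard Gaussians $\zeta_{l,c}$, and set $Y_f=\sum_{l\ge1}2^{2-l}\zeta_{l,c_l(f)}$. For $f\ne f'$, choose $l\ge1$ with $2^{1-l}<\|f-f'\|_\infty\le2^{2-l}$. The level-$l$ labels differ, so

$$\mathbb E(Y_f-Y_{f'})^2\ge2\|f-f'\|_\infty^2.$$

The usual bound on the maximum of finitely many Gaussians gives

$$\mathbb E\sup_fY_f\le\sum_{l\ge1}2^{2-l}\sqrt{2^{l+1}\log3}\le15.$$

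*Step 2: comparison.* Since the functions in $\mathcal F$ are 1-Lipschitz,

$$\mathbb E(X_{r,f}-X_{r',f'})^2\le2\sum_i\big(G_r(\tau^i)-G_{r'}(\tau^i)\big)^2+2N\|f-f'\|_\infty^2.$$

So the increments of $X$ are dominated by those of $\sqrt2\sum_i\xi_iG_r(\tau^i)+\sqrt N\,Y_f$. By the Sudakov–Fernique inequality, a centered Gaussian process with smaller $L^2$ increments has a smaller expected supremum.

Let $N_h(z)$ count the demonstrations with $z_h=z$. Maximizing each reward coordinate separately,

$$\mathbb E\sup_r\sum_i\xi_iG_r(\tau^i)=\frac1H\sum_{h,z}\sqrt{\frac{N_h(z)}{2\pi}}\le\sqrt{\frac{SAN}{2\pi}}.$$

Therefore $\mathbb E\epsilon_N\le(\sqrt{2SA}+38)/\sqrt N$. Changing one demonstration changes $\epsilon_N$ by at most $1/N$, so McDiarmid's inequality finishes the proof. ∎

### A.3 Upper Bound for the Model Error

Write $z_h^k$ for step $h$ of episode $k$, and $g_k=g_{P^k}$. Sums over $h$ run over the $H-1$ transitions of an episode.

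**Lemma A.4.** With probability at least $1-\delta$, for all $k$ we have $P^\star\in\mathcal P^k$ and $\sum_{i<k}\sum_hg_k(z_h^i)\le\beta$.

*Proof.* For a bracket $u$, let $b_u(z)=\sum_{s'}\sqrt{u(s'|z)P^\star(s'|z)}$. Since $be^{1-b}\le1$, the product of the factors $\sqrt{(u/P^\star)(s'|z)}\,e^{1-b_u(z)}$ over successive transitions is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these products stay below $\mathcal N_{\mathcal P}/\delta$.

If $u$ is the bracket of $P$, then $\sqrt u\le\sqrt P+\sqrt{u-P}$ and Cauchy–Schwarz give $b_u\le1-g_P+\gamma$. Hence, for all $k$ and $P$,

$$\sum_{i<k}\sum_hg_P(z_h^i)+\tfrac12\big(\mathcal L_k(P)-\mathcal L_k(P^\star)\big)\le\log(\mathcal N_{\mathcal P}/\delta)+1\le\beta/2.\tag{1}$$

Dropping the first sum shows that $P^\star\in\mathcal P^k$. For $P=P^k$ the likelihood difference is at least $-\beta$, which gives the second claim. ∎

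**Lemma A.5.** On the event of Lemma A.4,

$$\sum_k\min\Big\{1,\sum_hg_k(z_h^k)\Big\}\le1+d_E(\beta+2)\log(KH).$$

*Proof.* Let $n_k(\alpha)=|\{h:g_k(z_h^k)>\alpha\}|$. Fix $\alpha\in[1/(KH),1]$, and create $\lfloor\beta/\alpha\rfloor+\lceil1/\alpha\rceil$ empty lists. Process the episodes in order.

At episode $k$, the lists contain only earlier points, so at most $\lfloor\beta/\alpha\rfloor$ lists have $g_k$-sum above $\alpha$. Take $\min\{n_k(\alpha),\lceil1/\alpha\rceil\}$ points of episode $k$ with $g_k>\alpha$, and append them to distinct lists among the others. Every list remains $\alpha$-independent, so

$$\sum_k\min\{n_k(\alpha),1/\alpha\}\le d_E(\beta+2)/\alpha.\tag{2}$$

Next we claim that

$$\min\Big\{1,\sum_hg_k(z_h^k)\Big\}\le\int_0^1\min\{n_k(\alpha),1/\alpha\}\,d\alpha.$$

If $n_k(\alpha)\le1/\alpha$ for all $\alpha$, the integral equals $\sum_hg_k(z_h^k)$. Otherwise $n_k(\alpha_0)>1/\alpha_0$ for some $\alpha_0$. The integrand is then at least $1/\alpha_0$ on $(0,\alpha_0]$, so the integral is at least $1$.

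Sum over $k$. The range $\alpha<1/(KH)$ contributes at most $1$, and (2) bounds the rest. ∎

**Lemma A.6.** For every $\pi$ and $P$,

$$\mathbb H^2(Q^\pi_P,Q^\pi_{P^\star})\le12a,\qquad\text{where } a=\mathbb E_{Q^\pi_{P^\star}}\min\Big\{1,\sum_hg_P(z_h)\Big\}.$$

*Proof.* Work under $Q^\pi_{P^\star}$, with $\mathcal G_h$ generated by $z_1,\dots,z_{h+1}$. Let $n=H-1$ and

$$Z_h=\prod_{t\le h}\sqrt{(P/P^\star)(s_{t+1}|z_t)},\qquad\Gamma_h=\sum_{t\le h}g_P(z_t).$$

Then $Z_h^2$ is a supermartingale and $\mathbb E[Z_h|\mathcal G_{h-1}]=(1-g_P(z_h))Z_{h-1}$. The squared Hellinger distance in question equals $1-\mathbb EZ_n$.

Let $\nu$ be the first $h\ge0$ at which $h=n$, $Z_h>2$, or $\Gamma_{h+1}>1$. This is a stopping time, and $\Gamma_\nu\le\min\{1,\Gamma_n\}$. Hence

$$1-\mathbb EZ_\nu=\mathbb E\sum_{h\le\nu}g_P(z_h)Z_{h-1}\le2a,\qquad\mathbb E(Z_\nu-1)^2\le2-2\mathbb EZ_\nu\le4a.$$

On $\{\nu<n\}$ there are two cases. If $Z_\nu>2$, then $Z_\nu\le2(Z_\nu-1)^2$. Otherwise $Z_\nu\le2$ and $\Gamma_n>1$, an event of probability at most $a$. Thus $\mathbb E[Z_\nu\mathbf 1\{\nu<n\}]\le10a$, and $\mathbb EZ_n\ge\mathbb EZ_\nu-10a\ge1-12a$. ∎

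### A.4 Proof of Theorem 5.1 and Corollary 5.2

Let $X_k=\min\{1,\sum_hg_k(z_h^k)\}$, and let $\mathbb E_k$ condition on everything before episode $k$. Since $X_k\in[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. By Markov's inequality, $\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\log(1/\delta)$ with probability at least $1-\delta$. Lemmas A.4–A.6 now give

$$\sum_k\mathbb H^2\big(Q^{\pi^k}_{P^k},Q^{\pi^k}_{P^\star}\big)\le D:=24\big(1+d_E(\beta+2)\log(KH)+\log(1/\delta)\big).$$

Let $\tilde Q=\frac1K\sum_kQ^{\pi^k}_{P^k}$ and $\Delta=8D/K$. By joint convexity, $8\mathbb H^2(\tilde Q,Q^{\bar\pi}_{P^\star})\le\Delta$. By data processing, the same bound holds for the two laws of each $G_r$.

The pair $(\pi^E,P^\star)$ is feasible in Step 3, so $\mathsf W(Q^{\pi^k}_{P^k},\hat Q^E)\le\epsilon_N$ for all $k$. Convexity and the triangle inequality give $\mathsf W(\tilde Q,Q^E)\le2\epsilon_N$.

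The map $x\mapsto(x-\mathbb E_{Q^E}G_r)^2$ is 2-Lipschitz on $[0,1]$. Hence $\mathrm{Var}_{\tilde Q}(G_r)\le\sigma_E^2+4\epsilon_N$ for every $r$. Apply Lemma A.1 with $\eta=\mathrm{Law}_{\tilde Q}(G_r)$, and write $\ell=\ell(\Delta)$:

$$\mathrm{Gap}(\bar\pi)\le2\epsilon_N+\ell\sqrt{(\sigma_E^2+4\epsilon_N)\Delta}+3\Delta\le3\epsilon_N+\ell\sigma_E\sqrt\Delta+(\ell^2+3)\Delta.\tag{3}$$

Lemma A.2 completes the proof of the theorem. Solving for $N$ and $K$ gives the corollary. ∎

### A.5 Proof of Theorem 5.3

Fix a row $z$. Apply Lemmas A.4 and A.5, with confidence $\delta/(SA)$, to the kernels that agree with $P^\star$ outside that row. The resulting version space depends only on transitions from $z$, so the algorithm can compute it.

This class has eluder dimension $1$. Rounding entries up to multiples of $\gamma^2/S$ gives at most $(S/\gamma^2+2)^S$ brackets, so $\beta=\tilde O(S)$.

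Since $\min\{1,\cdot\}$ is subadditive, summing over rows shows that (3) holds with $D=\tilde O(S^2A)$. Step-dependent kernels have $H$ times as many rows. Now bound $\epsilon_N$ by Lemma A.3. If $P^\star$ is known, one call to Step 3 already gives gap at most $2\epsilon_N$. ∎

### A.6 Proof of Proposition 5.5

Repeat the proof of Lemma A.4, treating each demonstration as one observation. The expert's action probabilities cancel in all likelihood ratios.

Substituting the bracket $u$ for $P$ in $Q^{\pi^E}_P$ gives a dominating measure of mass at most $(1+\gamma^2)^H\le1+2/N^2$. The slack per observation is therefore at most $\sqrt2/N$. With $\mathcal L$ the log-likelihood of the expert's transitions, (1) becomes

$$N\,\mathbb H^2(Q^{\pi^E}_P,Q^E)+\tfrac12\big(\mathcal L(P)-\mathcal L(P^\star)\big)\le\log(\mathcal N_{\mathcal P}/\delta)+\sqrt2\le\beta/2.$$

So $P^\star\in\hat{\mathcal P}$, and $\mathbb H^2(Q^{\pi^E}_P,Q^E)\le\beta/N$ for all $P\in\hat{\mathcal P}$. Comparing $\hat\pi$ with $\pi^E$ in the minimization,

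$$\mathrm{Gap}(\hat\pi)\le\epsilon_N+\max_{P\in\hat{\mathcal P}}\mathsf W(Q^{\pi^E}_P,\hat Q^E)\le2\epsilon_N+\max_{P\in\hat{\mathcal P}}\mathsf W(Q^{\pi^E}_P,Q^E).$$

Apply Lemma A.1 with $\Delta=8\beta/N$. The tabular consequence follows from Lemma A.3 and $\log\mathcal N_{\mathcal P}=\tilde O(S^2AH)$. ∎

## B Proof of the Lower Bounds

Both parts of Theorem 5.6 use Assouad's method, with $\theta$ uniform. Recall that any test between two equally likely laws at total variation distance at most $1/2$ errs with probability at least $1/4$.

**Part (a).** Take $\kappa=\min\{1,\sqrt{n/(8Np)}\}$. Let $d^\pi$ be the time-averaged state-action occupancy of the output policy. The expert's occupancy of $(s,(j,\pm))$ is $p(1\pm\kappa\theta_{s,j})/(2n)$.

Estimate $\theta_{s,j}$ by the sign of $d^\pi(s,(j,+))-d^\pi(s,(j,-))$, and let $X$ be the fraction of wrong signs. Each wrong sign contributes at least $p\kappa/n$ to the $\ell_1$ distance between the two occupancies on the $2n$ pairs. For the best choice of $B$, the difference of mean returns is at least half of that distance. Hence $\mathrm{Gap}\ge p\kappa X/2$.

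Flipping one coordinate of $\theta$ moves the law of a demonstration by

$$\mathbb H^2=(p/n)\big(1-\sqrt{1-\kappa^2}\big)\le p\kappa^2/n.$$

Interaction carries no information about $\theta$. The two laws of the data are therefore within $\sqrt{2Np\kappa^2/n}\le1/2$ in total variation.

Thus $\mathbb EX\ge1/4$, and so $\Pr(X\ge1/8)\ge1/7>0.05$. Success forces $p\kappa/16\le\epsilon$. This excludes $\kappa=1$, and rearranging gives (a).

**Part (b).** Take $\kappa=\min\{1/2,\sqrt{n/(64Kp)}\}$. Let $X$ be the probability that the output policy plays $-\theta_{s_1}$ at the first step. Comparing means gives $\mathrm{Gap}\ge2p\kappa X$.

Fix $s$. With probability at least $1/2$, independently of $\theta$, no demonstration starts at $s$. On that event, only the learner's own visits to $s$ carry information about $\theta_s$. There are $K/n$ such visits in expectation. Each contributes a KL divergence of at most

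$$\frac{(2p\kappa)^2}{(p/2)(1/4)}=32p\kappa^2.$$

The total is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$.

Thus $\mathbb EX\ge1/8$, and so $\Pr(X\ge1/16)\ge1/15>0.05$. Success forces $p\kappa/8\le\epsilon$. This excludes $\kappa=1/2$, and rearranging gives (b). ∎

## C Proof of the Computational Results

### C.1 Proof of Theorem 6.1

We use Shamir's theorem in its public-coin form with perfect completeness, padding messages so that they alternate bit by bit.

**Fact** (Shamir, 1992). For every $L\in\mathsf{PSPACE}$, there is a polynomial-time map from inputs $x$ to NAND circuits $C_x(u,y)$ on $2n$ bits with the following property. In round $i\in[n]$, a uniform bit $u_i$ is announced and a prover replies with a bit $y_i$.

- If $x\in L$, some deterministic prover always achieves $C_x(u,y)=1$.
- If $x\notin L$, every prover achieves this with probability at most $1/3$.

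Suppose that the conclusion of the theorem fails for a polynomial $q$. Let $x\in L$. List the $m$ gates of $C_x$ in topological order with the output last, and set $H=n+m$.

Define an expert in $M_H$ as follows. For $h\le n$, it reads $s_h$ as $u_h$ and plays the successful prover's reply. At step $n+j$, it plays the value of gate $j$. Every wire of $C_x$ is now identified with one state bit or action bit of the trajectory.

For a gate with input bits $w_1,w_2$ and output bit $w_3$, the function

$$G=\frac{w_1+2w_2+4w_3}{7H}$$

is the return of a reward in $\mathcal R_{\rm tab}$. Call the gate *violated* if $w_3\ne\mathrm{NAND}(w_1,w_2)$, or if it is the last gate and $w_3=0$. The expert never violates a gate.

The value of $G$ determines $(w_1,w_2,w_3)$. A violation therefore places $G$ at distance at least $1/(7H)$ from the support of the expert's return. Distance to a set is 1-Lipschitz, so any policy $\pi$ violates this gate with probability at most $7H\,\mathrm{Gap}(\pi)$.

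By supposition, some circuit policy of size at most $q(H)$ has gap at most $1/(21H^2)$. By a union bound over the $m\le H$ gates, it violates none with probability at least $2/3$. In that case, induction over the gates gives $C_x(u,y)=1$.

This yields a Merlin–Arthur protocol for $L$. Merlin sends a circuit of size at most $q(H)$. Arthur runs it as the prover for $n$ rounds and evaluates $C_x$. We have just shown completeness $2/3$. Soundness $1/3$ holds because every circuit policy is a prover. Hence $\mathsf{PSPACE}\subseteq\mathsf{MA}$, and the reverse inclusion is standard. ∎

### C.2 Proof of Theorem 6.2

For a set $T$, define the context $c_h=((z_t)_{t\in T,\,t<h},s_h)$. Let $\pi_T^\circ$ draw $a_h$ from the expert's conditional law of $a_h$ given $c_h$. Let $\pi^\circ$ be the mixture of these policies over the random set $T$, with no restriction on $|T|$.

*Step 1: the pinned steps have the correct law.* Fix $T$. We show by induction that $(c_h,a_h)$ has the same law under $\pi^\circ_T$ and under the expert. The laws of $c_1$ agree. If the laws of $c_h$ agree, so do those of $(c_h,a_h)$, by the definition of $\pi_T^\circ$. Under both policies, $c_{h+1}$ is obtained from $(c_h,a_h)$ by drawing $s_{h+1}\sim P^\star(\cdot|z_h)$, so the laws of $c_{h+1}$ agree as well.

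Taking $h=H$ shows that $(T,(z_t)_{t\in T})$ has the same law under $\pi^\circ$ and under the expert, where the expert's $T$ is drawn independently of its trajectory.

*Step 2: the pinned steps nearly determine each return.* Let $I_h=\mathbf 1\{h\in T\}$ and $\hat G_r=\rho^{-1}\sum_hI_hr_h(z_h)$. Under either policy, $I_h$ is independent of $(z_1,\dots,z_h,I_1,\dots,I_{h-1})$. So $\hat G_r-G_r$ is a sum of martingale differences, and

$$\mathbb E(\hat G_r-G_r)^2\le\frac{1-\rho}{\rho H}\le\frac1\lambda.$$

By Step 1, $\hat G_r$ has the same law under both policies. This holds for every $r$, so $\mathrm{Gap}(\pi^\circ)\le2/\sqrt\lambda\le\epsilon/3$.

*Step 3: estimation.* A Chernoff bound gives $\Pr(|T|>2\lambda)\le e^{-\lambda/3}\le\epsilon/3$. Now fix $T$ with $|T|\le2\lambda$. Let $p_h$ and $\hat p_h$ be the true and empirical laws of the expert's $(c_h,a_h)$. Algorithm 2 plays $\hat p_h(\cdot|c_h)$, and the triangle inequality gives

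$$\sum_cp_h(c)\,\|\hat p_h(\cdot|c)-p_h(\cdot|c)\|_1\le2\|\hat p_h-p_h\|_1.$$

Couple the algorithm with $\pi_T^\circ$ until their actions first differ. By Step 1, the context under $\pi_T^\circ$ has law $p_h$. The two trajectory laws are therefore within $\sum_h\|\hat p_h-p_h\|_1$ in total variation.

Each $p_h$ has at most $(SA)^{2\lambda+1}$ atoms, so this sum has expectation at most

$$H\sqrt{(SA)^{2\lambda+1}/N}\le\epsilon\delta/3.$$

Average over $T$ and apply Markov's inequality. With probability at least $1-\delta$, the algorithm's trajectory law is within $2\epsilon/3$ of that of $\pi^\circ$ in total variation. Returns lie in $[0,1]$, so $\mathsf W$ is at most the total variation distance. Combining this with Step 2 proves the theorem. ∎

### C.3 Proof of Proposition 6.3

Let $H=2n$, and let the expert play $a_{n+i}=s_i$ for $i\in[n]$. For $v\in\{0,1\}^n$, the function

$$G_v=\frac1H\sum_{i=1}^n\big(\mathbf 1\{s_i=v_i\}+\mathbf 1\{a_{n+i}\ne v_i\}\big)$$

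is the return of a reward in $\mathcal R_{\rm tab}$. For the expert, it always equals $1/2$.

Let $U$ be the number of indices $i$ at which the learner has $a_{n+i}\ne s_i$. For a fixed trajectory and uniform $v$, the quantity $H(G_v-1/2)$ is a sum of $U$ independent signs. Khintchine's inequality gives

$$\mathrm{Gap}\ge\mathbb E_v\mathbb E\,|G_v-1/2|\ge\mathbb E\sqrt{U/2}\,/H.$$

Condition on the seed and on $s_{n+1},\dots,s_H$, which are independent of $s_1,\dots,s_n$. With $b$ bits of memory, the string $(a_{n+1},\dots,a_H)$ then takes at most $2^b$ values. For $b\le n/8-1$, Hoeffding's inequality and a union bound give

$$\Pr(U\le n/4)\le2^be^{-n/8}\le1/2.$$

Hence $\mathrm{Gap}\ge\sqrt{n/8}/(2H)=1/(8\sqrt H)$. ∎
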